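\documentclass[journal,onecolumn,10pt,draftclsnofoot]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\cI}{\mathcal I}
\newcommand{\FF}{\mathbb F}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\LB}{L_{\mathrm{LB}}}

\begin{document}
\title{Undecidability of the Optimal Load of Coded Distributed Computing with Pre-set Data Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Wu asked for the optimal communication load of a MapReduce system whose data placement and output function assignment are given in advance. We show that, in the standard model with arbitrarily long intermediate values, no algorithm decides whether this load is at most a given rational number. This holds even for regular systems, in which every node computes one function of its own, all nodes store equally many files, and all files have equally many replicas. We also show that regular systems reproduce the broadcast rate of every unicast index coding problem, up to a known scale and an arbitrarily small relative error. As a consequence, linear shuffling can lose an unbounded factor on regular systems. On general systems with $K$ nodes it can lose a factor $K^{1-o(1)}$. Finally, we compare the optimal load with the lower bound of Yu \emph{et al.} Whether the two are equal can be tested in polynomial time for every system. For each fixed rational $\lambda>1$, however, it is undecidable whether the optimal load is within a factor $\lambda$ of the bound, even with equal storage and one function per node.
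\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} a MapReduce-type computation, $K$ nodes map their stored files to intermediate values (IVs), exchange these in a Shuffle phase, and reduce them to output values. Li \emph{et al.} \cite{CDC} showed that replicated storage permits coded multicasting in the Shuffle phase. Suppose that each file is mapped $r$ times and the functions are divided evenly among the nodes. Then their coded distributed computing (CDC) scheme has load $\frac1r(1-\frac rK)$, and no placement does better. Heterogeneous systems were studied in \cite{ThreeWorker,Ji,Tao}, where the placement is again chosen by the designer.

Wang and Wu \cite{WW} considered systems in which both the placement $\mathcal M$ and the function assignment $\mathcal W$ are \emph{pre-set}, with the goal of characterizing the optimal load $L^*(\mathcal M,\mathcal W)$. They proposed One-shot and Few-shot Coded Transmission (OSCT and FSCT). They also gave sufficient conditions for these schemes to meet the lower bound $\LB$ of Yu \emph{et al.} \cite{Howto}. The general problem was left open.

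There was a reason to hope for a solution. Arrange the IVs in an array with one row per function and one column per file. Each node knows whole columns and wants whole rows. This is much more rigid than the side information in a general index coding problem, and it is more rigid still when each row is wanted by a single node. We show that the problem is undecidable in spite of this structure.

\subsection{Main Contributions}
Call a system \emph{regular} if every node computes one function of its own, all nodes store equally many files, and all files are stored equally often. Such a system has the same mapping and reducing loads as the symmetric design of \cite{CDC}.
\begin{itemize}
\item No algorithm decides, given a regular system and a rational number $L$, whether $L^*\le L$ (Theorem \ref{ThmUnd}). In particular, no linear program computed from $(\mathcal M,\mathcal W)$ characterizes $L^*$.
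\item Every unicast index coding problem can be simulated by a regular system with arbitrarily small relative error in the rate (Theorem \ref{ThmUniv}). Even a constant-factor estimate of $L^*$ for all regular systems would therefore compute all broadcast rates to arbitrary precision.
\item Linear schemes over finite fields, which include OSCT and FSCT, can lose an unbounded factor on regular systems and a factor $K^{1-o(1)}$ on general systems (Theorem \ref{ThmLin}).
\item The question whether $L^*\le\lambda\LB$ can be answered in polynomial time for $\lambda=1$, and is undecidable for every fixed rational $\lambda>1$ (Theorem \ref{ThmThr}). For $\lambda=1$ we replace the sufficient conditions of \cite{WW} by a necessary and sufficient one.
\end{itemize}

\subsection{Comparison with Index Coding and Coded Caching}
It is well known that delivery under a fixed uncoded placement is a special index coding problem \cite{MAN,WTP}. The version in which the nodes themselves transmit is called embedded index coding \cite{PW} or data exchange \cite{KNL}. Our reductions go in the opposite direction, from the general problem to the special one.

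Matroids were encoded in unrestricted index coding problems in \cite{ESG,BKL}. Undecidability is known for the solvability of network coding \cite{CTLi}, for the recognition of almost entropic matroids \cite{Yashfe}, and for comparing an unrestricted broadcast rate with an integer \cite[Theorem 9]{Chen}. We use Yashfe's theorem \cite{Yashfe} as our source of undecidability. The index coding constructions choose freely who knows and who wants each message. In MapReduce, a node that lacks a file necessarily requests an IV of that file, and this IV interferes with every other node lacking the file. Controlling these extra IVs is the main work of this paper.

Section \ref{SecModel} gives the model and some tools, Section \ref{SecToy} a toy example, and Section \ref{SecMain} the results. Sections \ref{SecUnd} and \ref{SecUniv} contain the two main constructions. Sections \ref{SecDisc} and \ref{SecConc} discuss and conclude, and the appendices contain the remaining proofs.

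\textbf{Notations:} We write $[n]=\{1,\dots,n\}$. Logarithms are binary. Inside an entropy, a set of IVs stands for the tuple of their values.

\section{Problem Formulation}\label{SecModel}
\subsection{System Model and Definitions}
There are $K$ nodes, $N$ files and $Q$ functions. Node $k$ stores the files in $\mathcal M_k\subseteq[N]$, \emph{misses} the other files, and computes the functions in $\mathcal W_k\subseteq[Q]$. Every file is stored somewhere. As in the converse arguments of \cite{CDC,Howto}, the IVs $v_{q,n}$ are independent and uniform on $\{0,1\}^V$. Node $k$ broadcasts an $\ell_k$-bit function $X_k$ of $\{v_{q,n}:q\in[Q],\,n\in\mathcal M_k\}$. From these IVs and $X=(X_1,\dots,X_K)$ it must recover $\{v_{q,n}:q\in\mathcal W_k,\,n\in[N]\}$ without error.

\begin{Definition}[Cost and load]
The cost of a scheme is $\sum_k\ell_k/V$. The infimum of the cost over all $V$ and all schemes is $C^*$, and the optimal load is $L^*=C^*/(QN)$. For a finite field $\FF$, we define $C^*_\FF$ and $L^*_\FF$ in the same way, with IVs in $\FF^V$, $\FF$-linear encoders, and lengths counted in field symbols.
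\end{Definition}

\begin{Definition}[Balanced and regular systems]
A system is \emph{balanced} if $Q=K$, $\mathcal W_k=\{k\}$ for all $k$, and all $|\mathcal M_k|$ are equal. It is \emph{regular} if, in addition, every file is stored by the same number $r$ of nodes.
\end{Definition}

For an IV $v$, let $A(v)$ be the set of nodes that have it, and let $B(v)$ be the set of nodes that \emph{request} it, i.e., need it and do not have it. Its \emph{cluster} is $S(v)=A(v)\cup B(v)$. IVs that nobody requests can be set to zero without changing $C^*$, and we ignore them from now on. Let $\cV$ be the set of remaining IVs, and let $\mathcal H_k,\mathcal R_k\subseteq\cV$ be those that Node $k$ has and requests, respectively.

An \emph{index coding problem} $G$ has $m$ messages of equal length and sets $\Gamma_i\subseteq[m]\setminus\{i\}$. Receiver $i$ wants message $i$ and knows the messages outside $\{i\}\cup\Gamma_i$. A single sender knows all messages. The \emph{broadcast rate} $\beta(G)\ge1$ is the infimum of the ratio of broadcast length to message length. Its analogue for vector linear codes over $\FF$ is $\beta_\FF(G)$.

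A function on the subsets of a finite set $E$ is \emph{almost entropic} if it is a limit of functions $F\mapsto H(Y_x:x\in F)$ of finite random variables. These functions form a closed convex cone \cite{Yeung}. A matroid is almost entropic if its rank function is. The dual of a matroid $(E,\rho)$ has rank function
\begin{equation}\label{dual}
\rho^*(F)=|F|-\rho(E)+\rho(E\setminus F).
\end{equation}

\subsection{Preliminary Lemmas}
Call a finite random variable $X$ \emph{decodable} if $\mathcal R_k$ is a function of $(X,\mathcal H_k)$ for every $k$. The transmission of any scheme is decodable. The \emph{profile} of $X$ is the function
\begin{equation}\label{profile}
f(\cD)=\tfrac1V I(X;\cD\mid\cV\setminus\cD)=|\cD|-g(\cV)+g(\cV\setminus\cD),\qquad \cD\subseteq\cV,
\end{equation}
where $g(\cD)=H(\cD\mid X)/V$. For a scheme, $f(\cV)$ is at most the cost. For a linear scheme, $f(\cD)$ is the normalized dimension that $\cD$ occupies in the transmission.

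\begin{lemma}\label{LemPeel}
The profile of a decodable $X$ is nondecreasing and submodular, and $0\le f(\cD)\le|\cD|$. If $\cD\cap\mathcal H_k=\emptyset$ and $\mathcal E\subseteq\cD\cap\mathcal R_k$, then
\begin{equation}\label{peel}
f(\cD)=|\mathcal E|+f(\cD\setminus\mathcal E).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The function $g$ is submodular, and adding one IV increases it by an amount in $[0,1]$. This gives the first assertion. For \eqref{peel}, note that $\cV\setminus\cD$ contains $\mathcal H_k$, so adding $\mathcal E$ to it does not change $g$.
\end{IEEEproof}
We refer to an application of \eqref{peel} as \emph{peeling} $\mathcal E$. The next lemma is a list version of the covering argument of \cite{Alon,Mazumdar}.

\begin{lemma}\label{LemCover}
Let $\mathcal G\subseteq\{0,1\}^n$ be nonempty. Each receiver $k$ knows some coordinates of a word and wants some others. Suppose that the members of $\mathcal G$ with any prescribed known part have at most $b_k$ different wanted parts. Then a sender who knows an arbitrary word of $\{0,1\}^n$ can serve all receivers with $n-\log|\mathcal G|+\sum_k\lceil\log b_k\rceil+O(\log n)$ bits.
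\end{lemma}
\begin{IEEEproof}
A family of $\lceil n2^n/|\mathcal G|\rceil$ random translates of $\mathcal G$ misses a given word with probability at most $e^{-n}<2^{-n}$. Hence some such family covers all words. The sender names a translate containing the word. Receiver $k$ then has at most $b_k$ candidates, and the sender names the correct one.
\end{IEEEproof}

We also use the following facts about type classes, as in \cite{ChanYeung}. Let $(Y_x)_{x\in E}$ have a rational law, and let $\nu$ be a multiple of its denominators. Let $\mathcal T$ be the set of sequences of length $\nu$ with exactly this empirical law. Its projection $\mathcal T_F$ onto $F\subseteq E$ satisfies
\begin{equation}\label{types}
\nu H(Y_F)-O(\log\nu)\le\log|\mathcal T_F|\le\nu H(Y_F).
\end{equation}
For $F\subseteq F'$, all fibers of $\mathcal T_{F'}\to\mathcal T_F$ have the same size, since permutations of the $\nu$ positions act transitively.

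\section{A Toy Example}\label{SecToy}
Let $K=Q=4$, $N=2$ and $\mathcal W_k=\{k\}$. Node 1 misses file 1, Node 2 misses file 2, Node 3 misses both, and Node 4 misses neither. Node 4 can send $v_{3,1}$, $v_{3,2}$ and $v_{1,1}\oplus v_{2,2}$, at cost 3. For any scheme, peeling the requests of Node 3 gives
\[
f(\cV)=2+f(\{v_{1,1},v_{2,2}\})\ge2+f(\{v_{1,1}\})=3.
\]
In a scheme of cost 3, the two IVs $v_{1,1}$ and $v_{2,2}$ must therefore occupy the same dimension. Node 3 has enforced a dependence between the requests of other nodes.

We would like to enforce all the dependences of a matroid in this way. The obstacle is the pair $v_{3,1},v_{3,2}$. Another enforcing node that misses file 1 receives $v_{3,1}$ as interference. If we allow it extra dimensions for this interference, a scheme may use them to evade the dependence. Section \ref{SecUnd} gives the unwanted IVs a space of their own, and uses one further node to keep the matroid independent of that space.

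\section{Main Results}\label{SecMain}
We first state the known bound and the undecidability result that we use. For $\cD\subseteq\cV$, put
\[
\Lambda(\cD)=\sum_{v\in\cD}\frac{|B(v)|}{|S(v)|-1}.
\]
\begin{lemma}[{\cite[Lemma 1]{Howto}}]
Every system satisfies $L^*\ge\LB\triangleq\Lambda(\cV)/(QN)$.
\end{lemma}
For a regular system, $\LB=\frac1r(1-\frac rK)$.

\begin{lemma}[{\cite[Theorem 1, in its matroid form]{Yashfe}}]\label{LemY}
No algorithm decides whether a given finite matroid is almost entropic.
\end{lemma}

\subsection{Undecidability of the Optimal Load}
\begin{theorem}\label{ThmUnd}
From a nonempty loopless matroid $(E,\rho)$ and an integer $h\ge2$, one can compute a regular system and an integer $t>\frac h2\Lambda(\cV)$ such that $C^*\ge t$, and
\[
C^*=t\quad\Longleftrightarrow\quad\rho^*\text{ is almost entropic}.
\]
Consequently, no algorithm decides, given a regular system and a rational number $L$, whether $L^*\le L$.
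\end{theorem}
The proof is in Section \ref{SecUnd}. The parameter $h$ is needed only for Theorem \ref{ThmThr}.

\begin{remark}
The theorem excludes every characterization of $L^*$ that can be compared exactly with a rational number. For instance, the linear program of all Shannon-type inequalities is not tight for some regular system.
\end{remark}

\begin{remark}
The converse uses only decodability, so the theorem remains true if a server holding all IVs does the transmitting. That model is the delivery phase of coded caching with distinct demands, in which user $k$ caches the packets indexed by $\mathcal M_k$ of every file. The optimal delivery rate for a given placement of this kind is thus undecidable as well.
\end{remark}

\subsection{Universality of Regular Systems}
\begin{theorem}\label{ThmUniv}
From an index coding problem $G$ and a rational $\epsilon\in(0,1]$, one can compute a regular system and an integer $U$ such that
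\[
\frac{\beta(G)}{1+\epsilon}\le\frac{C^*}{U}\le(1+\epsilon)\beta(G).
\]
For every finite field $\FF$, the same inequalities hold with $\beta_\FF(G)$ and $C_\FF^*$.
\end{theorem}
The proof is in Section \ref{SecUniv}.

\begin{Corollary}
Suppose that, for some constant $c$, an algorithm estimates $L^*$ within a factor $c$ for all regular systems. Then an algorithm computes $\beta(G)$ to any prescribed precision for all $G$.
\end{Corollary}
\begin{IEEEproof}
The broadcast rate is multiplicative under lexicographic products of side information graphs \cite{AK}. Apply Theorem \ref{ThmUniv} with $\epsilon=1$ to the $j$-th power of $G$. This estimates $\beta(G)\le m$ within a factor $(2c)^{1/j}$.
\end{IEEEproof}

\begin{theorem}\label{ThmLin}
The ratio $\inf_\FF L^*_\FF/L^*$, with the infimum over all finite fields, is unbounded on regular systems. For infinitely many $K$, there is a $K$-node system with pairwise disjoint sets $\mathcal W_k$ on which the ratio is $K^{1-o(1)}$.
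\end{theorem}
\begin{IEEEproof}
See Appendix \ref{AppLin}.
\end{IEEEproof}
The exponent is best possible, since $C^*\ge\max_k|\mathcal R_k|$ and uncoded shuffling costs at most $\sum_k|\mathcal R_k|$.

\subsection{Distance from the Lower Bound}
For $S\subseteq[K]$, let $\cC_S=\{v\in\cV:S(v)=S\}$. For $j\in S$, put
\[
n_j^S=\sum_{v\in\cC_S}|B(v)|-(|S|-1)\,|\cC_S\cap\mathcal R_j|.
\]
This is the sum, over all rounds $z$, of the FSCT parameters $n_{j,z}^S$ of \cite{WW}. Round $z$ consists of the IVs with $|A(v)|=z$.

\begin{theorem}\label{ThmThr}
(a) An arbitrary system satisfies $L^*=\LB$ if and only if
\begin{equation}\label{cut}
\sum_{j\in S_1}n_j^S\ge(|S|-1)\,\big|\{v\in\cC_S:A(v)\subseteq S_1\}\big|\qquad\text{for all }S_1\subsetneq S\subseteq[K].
\end{equation}
This can be tested in time polynomial in $K$, $N$ and $Q$. When it holds, a linear scheme attains $\LB$.

(b) For each fixed rational $\lambda>1$, no algorithm decides whether a given balanced system satisfies $L^*\le\lambda\LB$.
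\end{theorem}
\begin{IEEEproof}
See Appendix \ref{AppThr}.
\end{IEEEproof}

\begin{remark}
Condition \eqref{cut} covers more systems than \cite[Theorems 2 and 4]{WW}. Let $K=4$. Give each pair of nodes two files and one function of its own, and place a thirteenth file on $\{2,3,4\}$. For $S=[4]$ we have $n^S_{1,3}=-6$, and both conditions of \cite{WW} fail in round 3. However, $(n_j^S)_j=(0,9,9,9)$, and $n_j^{S'}=4$ in each cluster $S'$ of size 3. These values satisfy \eqref{cut}, so $L^*=11/26$.
\end{remark}

\subsection{Comparison with Previous Works}
The exact loads in \cite{CDC,ThreeWorker,WW} concern symmetric systems, three-node systems, or systems that satisfy a sufficient condition. Theorem \ref{ThmUnd} shows that such results cannot be extended to all pre-set systems, even after all heterogeneity in the node and file parameters is removed.

The closest predecessor of Theorem \ref{ThmThr}(a) is \cite[Theorem 6]{KNL}, which characterizes tightness for a central sender and unicast requests. Here the nodes transmit and the requests may overlap. Within one cluster, \eqref{cut} is the cut condition of cooperative data exchange \cite{CN,CW}, and the scheme is FSCT with its rounds merged. What part (a) adds is necessity against nonlinear schemes that code across clusters. The separation behind Theorem \ref{ThmLin} follows Lubetzky and Stav \cite{LS}; see also \cite{BKL}. Our contribution there is its realization by MapReduce systems.

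\section{Embedding a Matroid (Proof of Theorem \ref{ThmUnd})}\label{SecUnd}
In this section and the next, every node computes one function of its own. A system is then described by a \emph{pattern}, which specifies the files that each node misses. The IVs are the pairs $(k,n)$ such that $k$ misses $n$. We call $(k,n)$ the IV \emph{of} node $k$ \emph{in} file $n$.

\subsection{Colorings and Regular Completion}\label{SecComp}
Suppose the IVs are colored. A node \emph{sees} an IV, and its color, if the IV lies in a file that the node misses. The coloring is \emph{proper} if, for every node $k$, each IV of $k$ is the only IV of its color that $k$ sees. This is the defining property of a placement delivery array \cite{PDA}. Let $y_c$ be the sum of all IVs of color $c$. A node knows $y_c$ for every color that it does not see. Under a proper coloring, it recovers each of its IVs from the corresponding $y_c$.

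Consider a pattern in which each file is missed by at most $D\ge2$ nodes and each node misses at most $\mu\ge1$ files. Its \emph{$(D,\mu)$-completion} is obtained in three steps.
\begin{enumerate}
\item Add \emph{filler} nodes, each missing one file, until every file is missed by exactly $D$ nodes. Add two \emph{helper} nodes $\eta_1,\eta_2$ that miss nothing. For each node $k$, let $p_k$ be $\mu$ minus the number of files it now misses.
\item Take a number of copies of this pattern that is divisible by every $\binom{p_k+D-1}{D-1}$. Each node stores all files of the other copies.
\item For each $k$, divide the copies of $k$ into groups, and index the members of each group by the $(D-1)$-subsets $Y$ of $[p_k+D-1]$. For each group and each $D$-subset $Z$, add a file that is missed exactly by the $D$ members with $Y\subset Z$.
\end{enumerate}
Step 3 makes each copy of $k$ miss $p_k$ more files. The result is therefore regular, with $r=K-D$. Each helper has at least $D$ copies, so $K\ge2D$ and
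\begin{equation}\label{smallLB}
\Lambda(\cV)=\frac{K\mu}{K-D}\le2\mu.
\end{equation}

A proper coloring of the pattern after Step 1 extends to the completion. We use it in every copy. In Step 3, we give the IV of member $Y$ in file $Y\cup\{i\}$ a new \emph{completion color} $(k,i)$, as in the subset constructions of \cite{PDA2}. This file carries the colors $(k,i')$ with $i'\in Y\cup\{i\}$. Hence member $Y$ sees the color $(k,i)$ only once when $i\notin Y$, as required. Each node sees fewer than $\mu+D$ completion colors.

\subsection{Data Placement}
Let $R=\rho(E)$, let $\cI$ be the family of nonempty independent sets, and fix a basis $I_0$. Write $\cl$ for closure in the matroid. The \emph{primary nodes} are a node $\omega$ and, for each $I\in\cI$, the nodes $\alpha_I,\delta_I,\gamma_{I,1},\dots,\gamma_{I,h}$. Let $D=1+(h+2)|\cI|$ be their number.

The \emph{labeled files} are $e_{I,x}$ for $I\in\cI$ and $x\in I$, and $e_{0,x}$ for $x\in I_0$. The label of such a file is $x$. Let $b$ be the number of labeled files, and $b_I$ the number with a label in $\cl(I)$. Put
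\begin{align*}
s&=R+D+hb|\cI|, & c_0&=2D+|\cI|\big(hb+(h+3)s\big), & \mu&=h+D+R+c_0,\\
d&=3s+D-h-3, & t&=h\mu+d.
\end{align*}
Each $I\in\cI$ also has $s$ files called its \emph{anchors}, and $\mu-s-b_I$ files called its \emph{pads}. Table \ref{TabPlace} gives the pattern, and our system is its $(D,\mu)$-completion. By \eqref{smallLB}, $t>h\mu\ge\frac h2\Lambda(\cV)$.

\begin{table}[h]
\caption{Files missed by the primary nodes}\label{TabPlace}
\centering
\begin{tabular}{|c|l|}\hline
Node & Missed files\\\hline
$\omega$ & $e_{0,x}$ for $x\in I_0$, and the anchors of every $I\in\cI$\\\hline
$\alpha_I$ & $e_{I,x}$ for $x\in I$, and the anchors of $I$\\\hline
$\delta_I$ & the first $s-|I|$ anchors of $I$\\\hline
$\gamma_{I,j}$ & all files with a label in $\cl(I)$, and the anchors and pads of $I$ ($\mu$ files in total)\\\hline
\end{tabular}
\end{table}

The IVs $(\alpha_I,e_{I,x})$ and $(\omega,e_{0,x})$ are the \emph{main IVs} with label $x$. They represent the element $x$. The nodes $\gamma_{I,j}$ enforce that $I$ spans $\cl(I)$, as Node 3 did in Section \ref{SecToy}. The requests of $\delta_I$ supply the space for the unwanted IVs, and $\omega$ keeps a basis independent of that space.

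\subsection{Converse}
\begin{lemma}\label{LemConv}
Every decodable $X$ has $f(\cV)\ge t$. If there is a sequence of decodable variables, with arbitrary IV lengths, along which $f(\cV)\to t$, then $\rho^*$ is almost entropic.
\end{lemma}
\begin{IEEEproof}
We work in one fixed copy of the pattern, and define the following sets of IVs.
\begin{itemize}
\item $\mathcal U_I$ consists of the IVs that the nodes $\gamma_{I,1},\dots,\gamma_{I,h}$ see, excluding the IVs of these nodes.
\item $\cA_I$ consists of the members of $\mathcal U_I$ that lie in anchors, and $\cA=\bigcup_I\cA_I$.
\item $\cB_I\subseteq\mathcal U_I$ consists of the main IVs of $\alpha_I$.
\item $\mathcal Y_F$ consists of all main IVs with a label in $F\subseteq E$.
\end{itemize}

Peeling the IVs of $\gamma_{I,1},\dots,\gamma_{I,h}$ in turn gives $f(\cV)\ge h\mu+f(\mathcal U_I)$. Next, start from $\cB_I\cup\cA_I$. Peel the $|I|+s$ IVs of $\alpha_I$ in this set, and then the $s$ IVs of $\omega$. Discard the IVs in the anchors that $\delta_I$ stores, and peel the $s-|I|$ IVs of $\delta_I$. Finally, keep only the first anchor, and peel the IVs of its $D-h-3$ fillers one at a time. We have peeled $d$ IVs, so
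\begin{equation}\label{chain}
f(\cV)-h\mu\ \ge\ f(\mathcal U_I)\ \ge\ f(\cB_I\cup\cA_I)\ \ge\ d.
\end{equation}
This proves the first assertion.

For the second, pass to a subsequence along which the bounded functions $f$ and $g$ converge, and use the same letters for the limits. Equation \eqref{profile} and Lemma \ref{LemPeel} still hold, and \eqref{chain} holds with equality for every $I$. Put $\bar f(\cD)=f(\cD\cup\cA)-f(\cA)$. Since $\mathcal U_I$ adds nothing to $\cB_I\cup\cA_I$, submodularity shows that it adds nothing to $\cB_I\cup\cA$. As $\cB_I\subseteq\mathcal Y_I\subseteq\mathcal Y_{\cl(I)}\subseteq\mathcal U_I$, we obtain
\begin{equation}\label{span}
\bar f(\mathcal Y_{\cl(I)})=\bar f(\mathcal Y_I)=\bar f(\cB_I)\le|I|.
\end{equation}

The matroid has no loops, so $\{x\}\in\cI$ for every $x$. Let $u_x$ be the single member of $\cB_{\{x\}}$, and let $u_F=\{u_x:x\in F\}$. By \eqref{span}, $\bar f(\mathcal Y_{\{x\}})=\bar f(\{u_x\})$. Submodularity therefore gives
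\[
\sigma(F)\triangleq\bar f(u_F)=\bar f(\mathcal Y_F)\qquad\text{for all }F\subseteq E.
\]
Node $\omega$ misses every anchor. Peeling its $R$ main IVs from their union with $\cA$ shows that $\sigma(E)\ge R$. Now extend $I\in\cI$ to a basis $I'$. By \eqref{span},
\[
R\le\sigma(E)=\sigma(I')\le\sigma(I)+|I'\setminus I|.
\]
Thus $\sigma(I)=\sigma(\cl(I))=|I|$. Every nonempty $F$ lies between some $I\in\cI$ and $\cl(I)$, so $\sigma=\rho$.

Let $\cO=\cV\setminus(\cA\cup u_E)$. By \eqref{profile},
\[
\rho(F)=|F|+g(\cO\cup u_{E\setminus F})-g(\cO\cup u_E).
\]
Substituting in \eqref{dual} yields
\[
\rho^*(F)=g(\cO\cup u_F)-g(\cO)=\lim\tfrac1V H(u_F\mid X,\cO).
\]
Each function of $F$ under the limit is a nonnegative combination of entropy functions. Hence $\rho^*$ is almost entropic.
\end{IEEEproof}

\subsection{Transmission Strategy}
Assume now that $\rho^*$ is almost entropic. We construct schemes whose costs tend to $t$.

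\subsubsection{Coloring}
Color the pattern after Step 1 as follows.
\begin{itemize}
\item[(i)] A main IV is colored by its label.
\item[(ii)] Every other IV of a node $\omega$, $\alpha_I$ or $\gamma_{I,j}$ receives a new color.
\item[(iii)] Take disjoint new palettes $\Pi_1$ and $\Pi_2$, of sizes $D$ and $D-h-3$. In a file missed by some $\delta_I$, the filler IVs receive the colors of $\Pi_2$, one each. In any other file, they receive distinct colors from $\Pi_1$.
\item[(iv)] The $s-|I|$ IVs of $\delta_I$ receive distinct colors. These include all of $\Pi_1$ and, for every $I'\ne I$, the colors of all IVs of the nodes $\gamma_{I',j}$ in labeled files. The remaining ones are new.
\end{itemize}
Rule (iv) is feasible because $s-|I|\ge D+hb|\cI|$.

This coloring is proper. The labeled files missed by $\alpha_I$, or by $\omega$, have distinct labels, and each contains one main IV. A color from (ii) is repeated only if it belongs to some $\gamma_{I',j}$, and then only in anchors of sets $I\ne I'$, which that node stores. A filler's color occurs once in its file. Finally, apart from its own IVs, $\delta_I$ sees only colors of $\Pi_2$ and colors assigned by (ii) in anchors, and (iv) uses none of these.

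Extend the coloring to the completion, and set aside the completion colors of the two helpers. The other colors form three classes:
\begin{itemize}
\item the labels $E$;
\item the class $P$, consisting of the completion colors and the colors of the IVs of the nodes $\gamma_{I,j}$ in pads;
\item the class $J$ of all remaining colors, for which $|J|\le c_0$.
\end{itemize}
Let $E_k$, $P_k$ and $J_k$ be the colors of each class that Node $k$ sees. We claim that every non-helper node satisfies
\begin{equation}\label{budget}
\rho(E_k)+|J_k|+|P_k|\le t.
\end{equation}
For a copy of $\gamma_{I,j}$, we have $\rho(E_k)=|I|$. Outside $E$, it sees $h\mu$ colors of the nodes $\gamma_{I,1},\dots,\gamma_{I,h}$, then $s$ of $\alpha_I$, $s$ of $\omega$, $s-|I|$ of $\delta_I$, and the palette $\Pi_2$. Every other non-main IV that it sees repeats a color of $\delta_I$, by (iv). The total is $h\mu+d=t$. Any other node has $|P_k|\le h+\mu+D$, where the term $h$ accounts for a filler of a pad. For such a node, the left side of \eqref{budget} is at most $2\mu\le t$.

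Note also that only the copies of $\alpha_I$ and $\omega$ request IVs with colors in $E$, and that $E_k$ is independent for these nodes.

\subsubsection{Encoding}
We first describe a single codeword that serves all non-helper nodes. Enlarge $J$ to size $t-R$ with unused colors, whose sums are zero and known to everybody. Put $\Sigma=\{0,1\}^V$, $y=(y_c)_{c\in E\cup J}$ and $z=(y_c)_{c\in P}$. Each node knows the coordinates of $(y,z)$ that it does not see, and wants those that color its own IVs.

Fix $\epsilon>0$. For arbitrarily large $V$, there is a set $\mathcal T\subseteq\Sigma^E$ such that each projection $\mathcal T\to\mathcal T_F$ has fibers of equal size and
\begin{equation}\label{codebook}
\big|\log|\mathcal T_F|-\rho^*(F)V\big|\le\epsilon V\qquad\text{for all }F\subseteq E.
\end{equation}
Indeed, take a rational law whose entropies are within a sufficiently small $\epsilon'$ of $\rho^*$. Apply \eqref{types} with $V=\lceil(1+\epsilon')\nu\rceil$, and embed each $\mathcal T_{\{x\}}$ in $\Sigma$.

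Let $\phi:\Sigma^P\to\Sigma^{E\cup J}$ be a uniformly random function, and put
\[
\mathcal G=\big\{(w+\phi(z),\,z):\ w\in\mathcal T\times\{0\}^J,\ z\in\Sigma^P\big\}.
\]
Since $\rho^*(E)=|E|-R$, the density of $\mathcal G$ in $\Sigma^{E\cup J\cup P}$ is at least $2^{-(t+\epsilon)V}$.

Fix $(w,z)$. Call $z'\ne z$ a \emph{rival} for Node $k$ if some $(y',z')\in\mathcal G$ agrees with $(w+\phi(z),z)$ on all coordinates that $k$ knows. Only $2^{|P_k|V}$ values $z'$ are possible. For each of them $\phi(z')-\phi(z)$ is uniform, so it is a rival with probability
\[
|\mathcal T_{E\setminus E_k}|\;2^{-(|E\setminus E_k|+|J\setminus J_k|)V}\le2^{(\rho(E_k)+|J_k|-t+\epsilon)V},
\]
by \eqref{dual} and \eqref{codebook}. By \eqref{budget}, the expected number of rivals is at most $2^{\epsilon V}$. Markov's inequality and averaging now give a $\phi$ for which at least half of the members of $\mathcal G$ have at most $2K2^{\epsilon V}$ rivals for every node. Let $\mathcal G'$ consist of these members. We encode $(y,z)$ by applying Lemma \ref{LemCover} to $\mathcal G'$.

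\subsubsection{Decoding}
Among the members of $\mathcal G'$ with a prescribed part known to Node $k$, the vector $z$ takes at most $1+2K2^{\epsilon V}$ values. Each value determines the coordinates in $J$. If $k$ wants a coordinate in $E$, then $E_k$ is independent, so $\rho^*(E\setminus E_k)=\rho^*(E)$. Each value of $z$ then leaves at most $|\mathcal T|/|\mathcal T_{E\setminus E_k}|\le2^{2\epsilon V}$ possibilities for the coordinates in $E$. Lemma \ref{LemCover} therefore gives a zero-error codeword of length at most
\begin{equation}\label{length}
\big(t+(3K+1)\epsilon\big)V+O(\log V).
\end{equation}

\subsubsection{Overall Communication Load}
It remains to transmit this codeword and to serve the helpers. Every copy of a helper can compute the codeword. Pad it to an even length of at least $tV$, and split it into halves $X'$ and $X''$. Let $\zeta_i$ be the concatenation of the sums $y_c$ over the completion colors of $\eta_i$. It has fewer than $(\mu+D)V\le tV/2$ bits, and every node other than the copies of $\eta_i$ knows it.

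After padding $\zeta_1$ and $\zeta_2$ with zeros, one copy of $\eta_1$ sends $X'\oplus\zeta_2$, and one copy of $\eta_2$ sends $X''\oplus\zeta_1$. The copies of $\eta_i$ obtain $\zeta_i$, and all other nodes obtain the codeword. The total length is still bounded by \eqref{length}. Letting $V\to\infty$ and then $\epsilon\to0$ gives $C^*\le t$.

Together with Lemma \ref{LemConv}, this proves the equivalence in Theorem \ref{ThmUnd}. For the last assertion, take any matroid and delete its coloops. This does not affect whether it is almost entropic, since a coloop can be represented by an independent bit. If nothing remains, the matroid is almost entropic. Otherwise its dual is nonempty and loopless, and we apply the construction to the dual, with $L=t/(QN)$. Lemma \ref{LemY} completes the proof.

\section{Embedding an Index Coding Problem (Proof of Theorem \ref{ThmUniv})}\label{SecUniv}
Here the unwanted IVs are made negligible by using groups of very different sizes. This permits interference in only one direction, from small file groups to large ones. We therefore repeat $G$ in many layers. Some layer occupies almost no new dimensions, and that layer must then solve $G$ on its own.

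\subsection{Data Placement}
Choose integers $T\ge m^2/\epsilon$ and $\theta\ge8(mT)^2/\epsilon$, and put $U=\theta^{T+1}$. For $i\in[m]$ and $\tau\in[T]$, create a node group $(i,\tau)$ of size $\theta^{T+1-\tau}$ and a file group $(i,\tau)$ of size $\theta^\tau$. The nodes of group $(i,\tau)$ miss exactly the file group $(i,\tau)$ and the file groups $(j,\tau')$ with $j\in\Gamma_i$ and $\tau'<\tau$. Our system is the $(D,\mu)$-completion of this pattern, with $D=\mu=mT\theta^T$.

Let the \emph{block} $\cB_{i,\tau}$ consist of the $U$ IVs of node group $(i,\tau)$ in file group $(i,\tau)$. Before completion, at most $(mT)^2\theta^T$ IVs lie outside the blocks.

\subsection{Transmission Strategy}
Color the IVs of $\cB_{i,\tau}$ bijectively with $U$ colors that depend on $i$ but not on $\tau$. Give each other IV of the original pattern a new color. Color the filler IVs from a new palette of size $D$, with distinct colors in each file. This coloring is proper. Its extension to the completion stays proper if we identify the completion colors $(k,i')$ over all non-helpers $k$.

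Regard the $U$ sums belonging to $i$ as message $i$ of $G$. A node of group $(i,\tau)$ knows the messages outside $\{i\}\cup\Gamma_i$. A copy of $\eta_1$ sends an index code for these messages. All other sums are sent uncoded: those of $\eta_1$ by a copy of $\eta_2$, and the rest by a copy of $\eta_1$. Hence
\[
C^*\le U\beta(G)+(mT)^2\theta^T+D+3(\mu+D)\le(1+\epsilon)U\beta(G).
\]
The scheme is $\FF$-linear if the index code is.

\subsection{Converse}
Take a scheme of cost $C$, and work in one copy of the pattern. Let $\mathcal P_{j,\tau}=\bigcup_{\tau'\le\tau}\cB_{j,\tau'}$, with $\mathcal P_{j,0}=\emptyset$. Since $f\le C$, telescoping gives a layer $\tau$ with
\[
\xi\triangleq\sum_{j=1}^m\big(f(\mathcal P_{j,\tau})-f(\mathcal P_{j,\tau-1})\big)\le\frac{mC}{T}.
\]
Fix $i$, and put $\cO=\bigcup_{j\in\Gamma_i}\mathcal P_{j,\tau-1}$ and $\mathcal N=\bigcup_{j\in\Gamma_i}\cB_{j,\tau}$. Submodularity gives $f(\cO\cup\mathcal N)\le f(\cO)+\xi$. Peeling $\cB_{i,\tau}$ one node at a time gives $f(\cB_{i,\tau}\cup\cO)=U+f(\cO)$. Therefore
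\begin{equation}\label{layer}
f(\cB_{i,\tau}\cup\mathcal N)-f(\mathcal N)\ge f(\cB_{i,\tau}\cup\mathcal N\cup\cO)-f(\mathcal N\cup\cO)\ge U-\xi.
\end{equation}

Write $W_j$ for the value of $\cB_{j,\tau}$ and $W=(W_1,\dots,W_m)$. Let $W_{(i)}=(W_j:j\notin\{i\}\cup\Gamma_i)$, and let $Z$ consist of all IVs outside these $m$ blocks. The left side of \eqref{layer} equals $I(X;W_i\mid Z,W_{(i)})/V$. Hence
\begin{equation}\label{almost}
H(W_i\mid X,Z,W_{(i)})\le\xi V\quad\text{for all }i,\qquad H(W\mid X,Z)\ge(mU-C)V.
\end{equation}
For some value of $(X,Z)$, the conditional law of $W$, which is rational, thus satisfies
\[
mUV-H(W)+\sum_iH(W_i\mid W_{(i)})\le(C+m\xi)V.
\]
Apply Lemma \ref{LemCover} to a type class of length $\nu$ of this law. By \eqref{types} and the equality of the fibers, we obtain a code for $G$ with messages of $\nu UV$ bits and length at most $\nu(C+m\xi)V+O(\log\nu)$. Consequently,
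\[
U\beta(G)\le C+m\xi\le(1+\epsilon)C.
\]

If the scheme is $\FF$-linear, measure entropy in field symbols and set $Z=0$. By \eqref{almost}, $X$ and $W_{(i)}$ determine $W_i$ up to a fixed subspace of dimension at most $\xi V$. Appending at most $\xi V$ linear forms in each $W_i$ gives a linear code for $G$. Thus $U\beta_\FF(G)\le(1+\epsilon)C$, which completes the proof.

\section{Discussions and Future Works}\label{SecDisc}
Our regular systems have many nodes and high replication, with $r\ge K/2$, and the constructions are not of polynomial size. We do not know whether Theorem \ref{ThmUnd} holds for regular systems with a fixed $r$, such as $r=2$. The systems in Theorem \ref{ThmThr}(b) are balanced but not regular.

The undecidability results concern exact comparison with a threshold. We have not proved that $L^*$ is impossible to approximate. Theorem \ref{ThmUniv} shows that an algorithm for doing so would also approximate every broadcast rate.

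\section{Conclusion}\label{SecConc}
The optimal load under a pre-set placement has no decidable characterization, even for regular systems. Such systems also simulate every unicast index coding problem with arbitrarily small relative error, so linear shuffling is not order-optimal on them. The systems that meet the bound of Yu \emph{et al.} can nevertheless be recognized efficiently, whereas those within a fixed rational factor $\lambda>1$ of it cannot be recognized by any algorithm.

\appendices
\section{Proof of Theorem \ref{ThmLin}}\label{AppLin}
Following \cite{LS}, we use set systems of Frankl--Wilson type \cite{FW} and the rank argument of Haemers \cite{Haemers}. We need a version in which interference goes in one direction only.

Let $k\ge2$ be a power of 2. Let $\mathcal F$ be the family of $(k^2-1)$-subsets of $[k^3]$, so that $m_0\triangleq|\mathcal F|\ge k^{k^2-1}$. For $Y,Z\in\mathcal F$ and $u=|Y\setminus Z|$, define
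\[
M_1(Y,Z)=\binom{u-1}{k-1},\qquad M_2(Y,Z)=\binom{u/k-1}{k-1},
\]
where the binomial coefficients are read as polynomials in $u$. Each row of either matrix is a polynomial of degree less than $k$ in the indicator vector of $Z$. Both matrices therefore have rational rank at most $\Delta\triangleq k^{3k}=m_0^{o(1)}$. Their diagonal entries are $-1$.

The matrix $M_1$ is integral, and by Lucas' theorem its entries with $k\nmid u$ are even. The matrix $M_2$ is $p$-integral for every odd prime $p$, and it vanishes when $k\mid u$ and $u>0$. Reduction modulo a prime does not increase the rank.

The problem $G$ has $m=2m_0$ messages, indexed by two copies of $\mathcal F$ and listed in a fixed order. Put $Z\in\Gamma_Y$ when $Z$ precedes $Y$, both lie in the same copy, and either the copy is the first and $k\nmid u$, or it is the second and $k\mid u$. Sending a row basis of $M_1$ over $\FF_2$, applied to the messages, serves the first copy. A row basis of $M_2$ over $\FF_3$ serves the second. Long binary messages can be written in ternary with negligible loss, so $\beta(G)\le2\Delta$.

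Now take an $\FF$-linear code with message length $V$ and broadcast length $\ell$. Composing its encoder with linear decoders gives a block matrix of rank at most $\ell$. Its diagonal blocks are identities, and its $(Y,Z)$ block is zero whenever $Z\in\Gamma_Y$. In odd characteristic, restrict this matrix to the first copy and multiply each block by $M_2(Y,Z)$. In characteristic 2, use the second copy and $M_1$. The result is block triangular with invertible diagonal blocks, so its rank is $m_0V$. It is also an entrywise product of matrices of ranks at most $\ell$ and $\Delta$, so its rank is at most $\ell\Delta$. Hence $\beta_\FF(G)\ge m_0/\Delta$ for every $\FF$. Theorem \ref{ThmUniv} now gives the assertion on regular systems.

For the second assertion, let $\theta=m^2$, and recall that $\Gamma_i\subseteq[i-1]$. Create file groups of sizes $\theta^i$ for $i\in[m]$. Node $i$ computes $\theta^{m-i}$ functions of its own, and misses the groups in $\{i\}\cup\Gamma_i$. One further node stores all files, so $K=m+1$. Node $i$ requests $\theta^m$ IVs from group $i$, and there are at most $m^2\theta^{m-1}=\theta^m$ other requested IVs in total. Sending the latter uncoded gives $C^*\le(2\Delta+1)\theta^m$. Setting them to zero turns any linear scheme into a linear code for $G$, so $C_\FF^*\ge\theta^mm_0/\Delta$. The ratio is at least $m_0/(3\Delta^2)=K^{1-o(1)}$.

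\section{Proof of Theorem \ref{ThmThr}}\label{AppThr}
\subsection{Sufficiency and Complexity in Part (a)}
Assume \eqref{cut}, and fix $S$ with $\cC_S\ne\emptyset$. Singletons $S_1$ show that the integers $n_j^S$ are nonnegative. Split each IV of $\cC_S$ into $|S|-1$ segments. As in FSCT \cite{WW}, Node $j\in S$ sends $n_j^S$ generic linear combinations of the segments it has.

For a receiver $k\in S$, form a bipartite graph that joins each requested segment to the combinations involving it. Take any set of requested segments, and let $S_1\subseteq S\setminus\{k\}$ be the union of their sets of holders. This set of segments has $\sum_{j\in S_1}n_j^S$ neighbors, so \eqref{cut} gives Hall's condition. A matching that covers the requested segments yields a nonzero determinant polynomial in the coefficients. Over a large field of characteristic 2, these determinants can be made nonzero simultaneously, and then every node decodes. The cost in cluster $S$ is $\sum_jn_j^S/(|S|-1)=\Lambda(\cC_S)$, and these costs add up to $\Lambda(\cV)$.

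Conversely, suppose that all $n_j^S$ are nonnegative and that all these matchings exist. Then \eqref{cut} follows by using the matching of any $k\in S\setminus S_1$. At most $QN$ clusters are nonempty, so at most $KQN$ matching computations of polynomial size test \eqref{cut}.

\subsection{Necessity in Part (a)}
For a scheme, $f(\cD)=H(X\mid\cV\setminus\cD)/V$. Put $f_k(\cD)=H(X_k\mid\cV\setminus\cD)/V$. This function is nondecreasing and depends only on $\cD\cap\mathcal H_k$. Since $X_k$ is a function of $\mathcal H_k$, the chain rule gives
\begin{equation}\label{sender}
f_k(\cD)+f(\cD\setminus\mathcal H_k)\le f(\cD)\le\sum_jf_j(\cD).
\end{equation}
Assume $L^*=\LB$. By passing to a limit of schemes, we may assume that $f(\cV)\le\Lambda(\cV)$.

Define $x_k(v)$ to be $\Lambda(\{v\})$ for $k\in A(v)$, to be $\Lambda(\{v\})-1$ for $k\in B(v)$, and to be 0 otherwise. Extend $x_k$ additively to sets. Then $\sum_kx_k=\Lambda$, and $x_j(\cC_S)=n_j^S/(|S|-1)$ for $j\in S$. With $\cD^{-k}=\{v\in\cD:k\notin S(v)\}$, we also have
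\[
\Lambda(\cD)=x_k(\cD)+|\cD\cap\mathcal R_k|+\Lambda(\cD^{-k}).
\]
Put $e=f-\Lambda$ and $e_k=f_k-x_k$. By \eqref{peel}, inequality \eqref{sender} becomes
\begin{equation}\label{excess}
e_k(\cD)+e(\cD^{-k})\le e(\cD)\le\sum_je_j(\cD).
\end{equation}

For nonempty $\cD$, let $S'=\bigcup_{v\in\cD}S(v)$. For $k\notin S'$, we have $e_k(\cD)=0$ and $\cD^{-k}=\cD$. Summing \eqref{excess} over $k\in S'$ gives
\[
(|S'|-1)\,e(\cD)\ge\sum_{k\in S'}e(\cD^{-k}).
\]
By induction, $e\ge0$; this is the argument of \cite{CDC,Howto}, applied to every subset of IVs. Call $\cD$ \emph{tight} if $e(\cD)=0$. If $\cD$ is tight, then so is every $\cD^{-k}$, and \eqref{excess} forces $e_k(\cD)=0$ for all $k$. Moreover, a union of tight sets is tight, because $e$ is nonnegative and submodular.

The set $\cV$ is tight. Hence so are the sets $\cV_S=\{v:S(v)\subseteq S\}$ and
\[
\cO=\bigcup_{k\in S}\cV_{S\setminus\{k\}}=\cV_S\setminus\cC_S.
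\]
Given $S_1\subsetneq S$, choose $k\in S\setminus S_1$. Put $\mathcal E=\{v\in\cC_S:A(v)\subseteq S_1\}$ and $\cD=\cO\cup\mathcal E$. By \eqref{excess}, $\sum_{j\ne k}e_j(\cD)\ge0$. Every $v\in\mathcal E$ is requested by $k$, so $\sum_{j\ne k}x_j(v)=1$. Therefore
\[
\sum_{j\ne k}\big(f_j(\cD)-x_j(\cO)\big)\ge|\mathcal E|.
\]
A node $j\notin S_1$ has no IV of $\mathcal E$, so its summand equals $e_j(\cO)=0$. For $j\in S_1$, the summand is at most $f_j(\cV_S)-x_j(\cO)=x_j(\cC_S)$. This proves \eqref{cut}.

\subsection{Proof of Part (b)}
Take the system of Theorem \ref{ThmUnd} with $h\ge2\lambda$, and write $\Lambda_0=\Lambda(\cV)$. Then $t>\lambda\Lambda_0$. Choose positive integers $a$ and $p$ such that
\[
a(t-\lambda\Lambda_0)=(\lambda-1)\kappa,\qquad\text{where }\kappa=pK(K-1).
\]
Replace each file by $a$ files with the same holders. Give each node $p$ \emph{exclusive} files that no other node stores. The new system is balanced, and its unnormalized lower bound is $a\Lambda_0+\kappa$. It therefore satisfies $L^*\le\lambda\LB$ exactly when $C^*\le at+\kappa$. If $\rho^*$ is almost entropic, this holds, since the $\kappa$ exclusive IVs can be sent uncoded.

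Conversely, consider a scheme of cost $C$ for the new system. Regard its non-exclusive IVs as the IVs $\cV$ of the old system, each of length $aV$. The transmission $X$ is decodable for the old system. Indeed, Node $k$ can replace the exclusive IVs it holds by zeros, recompute $X_k$, and run its decoder, since no other message depends on those IVs.

Next, $X$ and $\cV$ determine all exclusive IVs. Suppose that two inputs with the same $\cV$ give the same $X$, but differ in an exclusive IV that $j$ holds and $k$ requests. In the first input, replace the exclusive IVs held by $j$ with those of the second. This changes neither $X$ nor anything that $k$ has, which contradicts correct decoding.

It follows that $H(X\mid\cV)=\kappa V$, so $I(X;\cV)\le(C-\kappa)V$. The profile of $X$ in the old system thus has $f(\cV)\le(C-\kappa)/a$. If $C^*\le at+\kappa$, Lemma \ref{LemConv} shows that $\rho^*$ is almost entropic. Undecidability now follows from Lemma \ref{LemY}, as in Section \ref{SecUnd}.

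\end{document}
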